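# Generalization Capability of Dendrite Learning in a Single Morphological Neuron

Claude

*Autonomous unpublished manuscript*

***Abstract*—The training algorithm of Ritter and Urcid adds dendrites to one morphological neuron until all training patterns are classified correctly. We study its error on new patterns, assuming independent, identically distributed examples whose $n$ features have continuous distributions. If the Bayes error $R^*$ is zero, the error tends to zero almost surely, whatever the shape of the classes and however misclassified patterns are selected. With random or sort selection, the asymptotic expected error is at most $O(n3^n)R^*$. With random selection, the worst-case noise tolerance is $2^{-n}$ up to polynomial factors. Specifically, $R^*\le n^{-2}2^{-n}$ guarantees asymptotic expected error $O(\log n/n)$, while for large $n$ some distribution with $R^*\le 2n^72^{-n}$ forces expected error $1-O(1/n)$ at infinitely many sample sizes. Finally, suppose that the patterns have a density and selection is random. A pattern whose class probability is $\pi$ then fires the neuron with probability $\pi/(\pi+2n(1-\pi))$, up to a mean error that vanishes as first the sample size and then $n$ tends to infinity.**

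***Index Terms*—Bayes error, consistency, dendrite computation, label noise, morphological neural networks, overfitting.**

## I. Introduction

A SINGLE morphological neuron with dendrites can approximate any compact subset of $\mathbb R^n$. Ritter and Urcid [15] proved this and gave an algorithm that grows dendrites until the training error is zero. They observed that the number of dendrites stabilizes on the two-spiral problem, and they attributed to the algorithm an intrinsic ability to generalize. Their theorem does not establish this ability, since it concerns the existence of a good neuron and not the neuron obtained from data. In this paper we prove that the unmodified algorithm generalizes on every noise-free problem with continuous features, and we quantify how noise destroys this property.

Section II reviews the statistical setting and earlier work. Section III describes dendrite growth geometrically. Section IV bounds the number of dendrites grown on an arbitrary training set. Section V contains the main results on consistency and noise tolerance, and Section VI gives the limiting response for patterns with a density. We close with some observations and open questions. The proofs are presented in the Appendix.

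## II. Exact Training and Its Errors

Let $(X,Y)$ be a random example in $\mathbb R^n\times\{0,1\}$. Patterns of class 1 are called *positive* and those of class 0 *negative*. We say that $X$ has *continuous features* if none of its coordinates takes any single value with positive probability. The distribution may be singular, as it is for patterns on a spiral. Put

$$\pi(x)=\Pr(Y=1\mid X=x),\qquad R^*=\mathbb E\min\{\pi(X),1-\pi(X)\}.$$

The *Bayes error* $R^*$ is the least error probability of any classifier. It is zero exactly when the label is almost surely a function of the pattern.

The classical classifier with no training error is the nearest neighbor rule. Cover and Hart [5] showed that its asymptotic error is at most $2R^*$, and Stone [17] removed their regularity assumptions. Other rules that fit the data exactly approach $R^*$ as the dimension grows [1]. Mallinar *et al.* [11] distinguish benign, tempered, and catastrophic behavior among such rules.

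Work on dendritic neurons has produced several further training methods [16], [18], [19], and minimizing the number of boxes has been studied as an optimization problem [4]. The closest statistical results concern classifiers that cover a class by balls, an idea that appears in [14]. Compression bounds control the error of such a classifier through its size after training [6], [12], and separated classes can be compressed by nets [7]. We use both ideas. They leave open how many dendrites are grown when the classes touch or overlap. We know of no earlier consistency theorem, or bound in terms of $R^*$, for the algorithm of [15].

## III. Model of Dendrite Growth in a Morphological Neuron

Throughout, $\|\cdot\|$ is the Chebyshev norm and boxes are axis-parallel. A neuron with $K$ dendrites computes

$$\tau(x)=\bigwedge_{k=1}^K p_k\bigwedge_{i=1}^n\big[(x_i-a_{ik})\wedge(b_{ik}-x_i)\big],\tag{1}$$

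where infinite weights represent absent synapses. It *accepts* $x$ if $\tau(x)\ge0$. Training uses $p_1=1$ and $p_k=-1$ for $k>1$, so the accepted region is a closed box with $K-1$ open boxes removed.

Let the training patterns be distinct and let $P$ be the set of positive ones. If $P$ is empty, we let the neuron reject everything and put $K=1$. The following is [15, Algorithm 1] in geometric form.

*Algorithm 1:*

Step 1) Let the first dendrite accept the smallest closed box $H$ containing $P$.

Step 2) Stop if no negative training pattern is accepted. Otherwise select an accepted negative pattern $z$, called a *seed*, and put $B=\mathbb R^n$.

Step 3) While $B$ meets $P$, let $\rho$ be the distance from $z$ to $P\cap B$. Simultaneously for all $p\in P\cap B$ and $i$ with $|p_i-z_i|=\|p-z\|=\rho$, cut $B$ along $x_i=p_i$ and keep the open side containing $z$.

Step 4) Add an inhibitory dendrite that removes $B$, and return to Step 2.

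Step 3 defines a box $B(z)$ for every $z\notin P$. One may picture a cube expanding about $z$, each face stopping when it meets a positive pattern. A face is set at most once. For each face that is set, choose one pattern that sets it, and call these at most $2n$ patterns the *stoppers* of $z$. Write $r(z)$ for the distance from $z$ to $P$. Induction on the rounds of Step 3 gives three properties.

- **(G1)** $B(z)$ misses $P$ and contains every $x$ with $\|x-z\|<r(z)$. A face set by $p$ passes through $p$ and lies at distance $\|p-z\|$ from $z$.
- **(G2)** Deleting positive patterns other than the stoppers of $z$ does not change $B(z)$.
- **(G3)** Whether $x\in B(z)$ depends only on the positive patterns within distance $\|x-z\|$ of $z$.

*Example 1:* Let $z=(0,0)$ and $P=\{(1,\frac12),(2,-3),(-1,4)\}$. The first pattern imposes $x_1<1$, which removes the second from consideration. The third imposes $x_2<4$. Thus $B(z)$ is a quadrant.

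A *selection mechanism* is any measurable, possibly randomized, way of making the choice in Step 2 from the training data. Two are named in [15]. *Sort selection* takes the first accepted negative pattern in a fixed measurable order on $\mathbb R^n$. *Random selection* takes one uniformly at random. Since the accepted region only shrinks, random selection is equivalent to sorting by independent uniform keys.

## IV. Growth of the Dendritic Structure

For a bounded set $Z$, let $N(Z,\varepsilon)$ be the largest number of points of $Z$ with mutual distances at least $\varepsilon$.

*Theorem 1:* Consider any training set of distinct patterns and any selection mechanism. Let $Z$ be a set of negative training patterns, let $\delta>0$, and let $E$ be the set of positive training patterns at distance less than $\delta$ from $Z$. The number of seeds in $Z$ is at most

$$N(Z,\delta/3)+42\cdot3^n|E|.\tag{2}$$

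Thus a positive pattern lying among the negative ones costs a bounded number of dendrites, no matter how many negative patterns surround it or how closely they approach it.

*Example 2:* Suppose the classes lie on two arcs at distance $\delta>0$, and the negative arc has length $\ell$. Then $E$ is empty and $K\le2+3\ell/\delta$ for every training set. This easy case accounts for the bounded number of dendrites in the two-spiral experiment [15, Table IX].

*Example 3:* Let $P=\{0,\pm(10,\dots,10)\}$ and $Z=\{-1,0,1\}^n\setminus\{0\}$. If $B(z)$ contains another point $z'$ of $Z$, then $z'$ has more nonzero coordinates than $z$. Selecting by decreasing number of nonzero coordinates therefore produces $3^n-1$ seeds. For $\delta=9$ we have $|E|=N(Z,3)=1$, so the order $3^n$ in (2) is optimal.

## V. Generalization Capability of a Morphological Neuron

Train the neuron on the first $m$ terms of a sequence of independent copies of $(X,Y)$. Let $K_m$ be its number of dendrites and $R_m$ its error probability on a new example. For a set $A$, let $A^\delta$ consist of the points at distance less than $\delta$ from $A$.

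*Theorem 2:* Suppose that $X$ has continuous features.

a) For every selection mechanism, $\limsup K_m/m\le42\cdot3^nR^*$ almost surely. If $R^*=0$, then $R_m\to0$ almost surely.

b) For random or sort selection, every compact set $A$, and every $\delta>0$,

$$\frac{\mathbb ER_m}{2n+1}\le\frac{1+N(A,\delta/3)}{m+1}+\Pr(Y=0,X\notin A)+42\cdot3^n\Pr(Y=1,X\in A^\delta).\tag{3}$$

Consequently,

$$\limsup_{m\to\infty}\mathbb ER_m\le42(2n+1)3^nR^*.\tag{4}$$

Part a) requires no margin and no regularity of the classes beyond measurability. Inequality (4) is a counterpart of the Cover–Hart bound, but its constant is exponential in $n$. The next two theorems show that exponential dependence is unavoidable and locate the noise level at which learning can fail. Put $\varphi(y)=y\ln(1+1/y)$ and $\varphi(0)=0$.

*Theorem 3:* If $X$ has continuous features and selection is random, then

$$\limsup_{m\to\infty}\mathbb ER_m\le(2n+1)\big[R^*+\varphi(2^{n+1}R^*)\big].\tag{5}$$

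In particular, the right side is $O(\log n/n)$ when $R^*\le n^{-2}2^{-n}$.

*Theorem 4:* There is an absolute constant $c$ with the following property. For every sufficiently large $n$, there is a distribution with continuous features and $R^*=(n-1)^72^{1-n}$ such that, for every selection mechanism,

$$\limsup_{m\to\infty}\mathbb ER_m\ge1-c/n.$$

On this distribution the nearest neighbor rule has exponentially small error. At infinitely many sample sizes, the neuron classifies all training patterns correctly and nearly all new patterns incorrectly.

## VI. Response to Patterns With a Density

When $X$ has a density, the behavior in high dimension can be computed. Let $a_m(x)$ be the probability, over the training data and the selections, that the neuron accepts $x$.

*Theorem 5:* There is a sequence $\varepsilon_n\to0$ such that, whenever $X$ has a density on $\mathbb R^n$ and selection is random,

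$$\limsup_{m\to\infty}\ \mathbb E\left|a_m(X)-\frac{\pi(X)}{\pi(X)+2n(1-\pi(X))}\right|\le\varepsilon_n.\tag{6}$$

The corresponding limit for the nearest neighbor rule is $\pi(x)$. The neuron therefore responds as that rule would if negative examples were $2n$ times as frequent. The reason is that each of the $2n$ stoppers of a dendrite lets its box gain, on average, the volume available to one positive pattern.

*Example 4:* Let $X$ have a density, and take a target region of probability $1/2$. Reverse each label independently with probability $\eta$, and use random selection. For large $n$ and then large $m$, the neuron rejects about half of the target region when $\eta=1/(2n)$. For any fixed $\eta\in(0,1/2)$, it rejects almost everything.

## VII. Conclusion

For continuous features, dendrite growth learns every noise-free classification, and it does so with $o(m)$ dendrites. The approximation capability established in [15] is thus matched by a learning capability of the same algorithm.

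The insistence on zero training error has a cost that grows with the dimension. Under random selection, label noise of order $1/n$ causes substantial errors for patterns with a density. In the worst case, the critical noise level is $2^{-n}$ up to polynomial factors.

Several questions remain. The best constant in (4) lies between orders $2^n/n^7$ and $n3^n$, and we have not determined its exponential rate. The distribution in Theorem 4 comes from a category argument, and its failure is proved only along a subsequence of sample sizes. Theorem 5 does not estimate the sample size at which its limit is approached.

## Appendix

The hierarchy of nets used for Theorem 1 is a standard device in geometric algorithms [8]. The deletion argument for Theorem 2 is the usual one for stable compression schemes [3], and the orthants in Theorem 3 play the role of Stone's cones [17]. The proof of Theorem 5 uses high-dimensional branching approximation as in [13] and local analysis of greedy selection as in [9]. For standard facts on Poisson processes, see [10].

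### A. Theorem 1, Section IV

*Proof:* A later seed lies outside the box of an earlier one. By (G1), distinct seeds therefore satisfy

$$\|z-z'\|\ge\min\{r(z),r(z')\}.\tag{7}$$

Hence at most $N(Z,\delta/3)$ seeds in $Z$ have $r(z)\ge\delta/3$. We count the others, whose nearest positive patterns belong to $E$.

Order $E$ by starting anywhere and repeatedly taking a point farthest from those already taken. Let $E_t$ consist of the first point and all points whose distance from their predecessors is at least $t$. Then $E_t$ is an initial segment of the ordering, its points have mutual distances at least $t$, and every point of $E$ is at distance less than $t$ from it.

Put $t_k=(5/4)^k$ for $k\in\mathbb Z$. The *scale* of a seed $z$ is the number $t=t_k$ with $t\le r(z)<5t/4$. Choose an *anchor* $a\in E_{t/8}$ at distance less than $t/8$ from a nearest positive pattern of $z$. Then

$$\|z-a\|<11t/8.\tag{8}$$

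*Case 1. Another point of $E_{t/8}$ lies within $5t$ of $a$.* By (7) and (8), at most $3^n$ seeds share the pair $(a,t)$.

To count the pairs at scale $t_k$, join points of $E_{t_k/8}$ at distance at most $5t_k$. The nonisolated vertices of a finite graph can be partitioned into stars, each with at least two vertices. Here each star has diameter at most $10t_k<t_{k+20}/8$, so at most one of its vertices belongs to $E_{t_{k+20}/8}$. The number of pairs at this scale is therefore at most

$$2\,|E_{t_k/8}\setminus E_{t_{k+20}/8}|.$$

A point belongs to at most 20 of these differences. Case 1 thus contributes at most $40\cdot3^n|E|$ seeds.

*Case 2. No other point of $E_{t/8}$ lies within $5t$ of $a$.* Call $C=\{q\in E:\|q-a\|<t/8\}$ the *cluster* of the seed. Every point of $E\setminus C$ is farther than $39t/8$ from $a$. If two clusters meet, the one of smaller scale is therefore contained in the other. Clusters are thus nested or disjoint, so there are at most $2|E|$ of them. A cluster determines its anchor, which is its first point in the ordering.

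Assign to $z$ a type in $\{-1,0,1\}^n$. Its $i$th entry is the sign of $z_i-a_i$ if $|z_i-a_i|\ge t/2$, and is zero otherwise. Suppose that $z,z'$ have the same cluster and type, with scales $t,t'$. We show that $z'\in B(z)$.

Let $t^*=\max\{t,t'\}$, so that $\|z-z'\|<22t^*/8$. Points of $E\setminus C$ are farther than $28t^*/8$ from $z$. Points of $P\setminus E$ are at distance at least $\delta>3t^*$ from $z$. By (G1), faces set by these points do not exclude $z'$.

If $q\in C$ sets a face in coordinate $i$, then $|q_i-z_i|\ge t$, so $|z_i-a_i|>7t/8$. Hence $z'_i-a_i$ has the same sign as $z_i-a_i$, and

$$|z'_i-a_i|\ge t'/2>|q_i-a_i|.$$

This face does not exclude $z'$ either. So $z'\in B(z)$, and by symmetry $z\in B(z')$. There is consequently at most one seed for each cluster and type. Case 2 contributes at most $2\cdot3^n|E|$ seeds, and (2) follows. ■

### B. Theorem 2, Section V

*Proof:* Apply Theorem 1 to the negative patterns in $A$. This gives

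$$K_m\le1+N(A,\delta/3)+\#\{\text{negatives outside }A\}+42\cdot3^n\,\#\{\text{positives in }A^\delta\}.\tag{9}$$

Write $R^*=R^*_0+R^*_1$, where

$$R_0^*=\Pr(Y=0,\pi(X)\ge\tfrac12),\qquad R_1^*=\Pr(Y=1,\pi(X)<\tfrac12).$$

Given $\varepsilon>0$, inner regularity lets us choose a compact $A\subset\{\pi<1/2\}$, and then a small $\delta$, such that

$$\Pr(Y=0,X\notin A)\le R_0^*+\varepsilon,\qquad\Pr(Y=1,X\in A^\delta)\le R_1^*+\varepsilon.\tag{10}$$

The strong law of large numbers now proves the first assertion of a).

Mark the seeds, their stoppers, and at most $2n$ positive patterns that determine $H$. At most $(2n+1)K_m$ examples are marked. By (G2), the neuron can be reconstructed from these examples alone: take the bounding box of the marked positives, and grow a box against them from each marked negative.

Fix $\varepsilon,\beta\in(0,1)$. For a fixed set of at most $\beta m$ indices, consider the classifier reconstructed from those examples. The probability that its error exceeds $\varepsilon$ although it classifies all other training examples correctly is at most $e^{-\varepsilon(1-\beta)m}$. There are at most $(e/\beta)^{\beta m}$ index sets, so

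$$\Pr\big(R_m>\varepsilon,\ (2n+1)K_m\le\beta m\big)\le(e/\beta)^{\beta m}e^{-\varepsilon(1-\beta)m}.$$

This is summable when $\beta$ is small. If $R^*=0$, then $K_m/m\to0$ almost surely, and the Borel–Cantelli lemma completes a).

For b), train on $m+1$ examples, attaching independent keys if selection is random. Deleting an unmarked example leaves $H$ unchanged. By induction and (G2), it also leaves every successive seed and box unchanged. The neuron trained without that example therefore classifies it correctly. Exchangeability gives

$$\mathbb ER_m\le\frac{(2n+1)\,\mathbb EK_{m+1}}{m+1}.\tag{11}$$

Now (9) implies (3), and (10) implies (4). ■

### C. Theorem 3, Section V

*Proof:* Choose $A$ and $\delta$ as in (10), and partition $A$ into $N_0$ Borel sets of diameter less than $\delta$. Condition on the labels and on $P$. The negative patterns are then independent with a common law $\nu$, and we may realize random selection by scanning them in sample order.

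Divide $A$ into cells. Points with $r(z)\ge\delta$ are grouped according to the fixed partition. The other points are grouped according to their nearest positive pattern $p$, with ties broken by index, and their open orthant about $p$. Because the features are continuous, this omits only a $\nu$-null set. There are at most $L=N_0+2^n|P\cap A^\delta|$ cells.

Of any two points in one cell, at least one lies in the box of the other. For cells of the first kind this follows from (G1). For the second kind, suppose $\|z'-p\|\le\|z-p\|$. The numbers $z_i-p_i$ and $z_i'-p_i$ have the same sign and absolute values in $(0,r(z)]$. Hence $\|z-z'\|<r(z)$ and $z'\in B(z)$.

Fix a cell of mass $w>0$. Let $U_j$ be its accepted part after $j$ negative patterns have been scanned, and put $u_j=\nu(U_j)$. The next pattern is a seed in this cell exactly when it falls in $U_j$. By the preceding paragraph, the conditional expected decrease of $u_j$ is at least

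$$\int_{U_j}\nu\big(U_j\cap B(z)\big)\,d\nu(z)\ge u_j^2/2.$$

By Jensen's inequality, $e_j=\mathbb Eu_j$ satisfies $e_{j+1}\le e_j-e_j^2/2$. It follows that $e_j\le(1/w+j/2)^{-1}$. The expected number of seeds in the cell is at most

$$\sum_{j=0}^{m-1}\frac1{1/w+j/2}\le w+2\ln(1+mw/2).$$

By concavity, the sum over all cells is at most $1+m\varphi(2L/m)$. The function $\varphi$ is increasing and concave. Removing the conditioning and using (10), we obtain

$$\frac{\mathbb EK_m}{m}\le\frac2m+R^*+\varepsilon+\varphi\Big(\frac{2N_0}{m}+2^{n+1}(R^*+\varepsilon)\Big).$$

Together with (11), this proves (5). ■

### D. Boxes Grown in a Poisson Process

Suppose a box grows against a Poisson process of unit intensity. Between consecutive hits it sweeps unexplored space in a manner determined by the past. By the strong Markov property, its volumes $V_1<V_2<\cdots$ at the hits are the arrival times of a unit-rate Poisson process on the line (see [20]). Thus $V_l$ has the gamma distribution of shape $l$. The variables

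$$\xi_k=k\ln(V_{k+1}/V_k),\qquad k<l,$$

are independent standard exponentials and are independent of $V_l$.

For $1\le j<h$, the sum $\sum_{k=1}^{h-j}\xi_k/(h-k)$ is distributed as the $j$th largest of $h-1$ independent standard exponentials. A union bound gives

$$\Pr\Big(\exp\sum_{k=1}^{h-j}\frac{\xi_k}{h-k}>y\Big)\le\binom hj y^{-j},\qquad y>0.\tag{12}$$

This also holds trivially for $j=h$.

*Lemma 1:* Let $P$ be a unit-intensity Poisson process in $\mathbb R^n$, and let $Q$ be the cube of volume $w$ centered at $0$. Then $B(0)$ is almost surely bounded, and

$$\mathbb E\operatorname{vol}B(0)=2n,\qquad\mathbb E\operatorname{vol}(B(0)\setminus Q)\le12n^3/w.$$

*Proof:* The volume increases without bound as long as a face is free. Almost surely there are exactly $2n$ hits, at radii $r_1<\dots<r_{2n}$, and $\operatorname{vol}B(0)=V_{2n}$.

After $k$ hits, $2n-k$ faces are moving and all sides have length at most $2r$. The logarithm of the volume therefore has derivative at least $(2n-k)/(2r)$. Since $V_1=(2r_1)^n$, integration yields

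$$(2r_{2n})^n\le V_1\prod_{k=1}^{2n-1}\Big(\frac{V_{k+1}}{V_k}\Big)^{2n/(2n-k)}=V_{2n}\exp\sum_{k=1}^{2n-1}\frac{\xi_k}{2n-k}.$$

By (12), $\Pr(B(0)\not\subset Q\mid V_{2n})\le2nV_{2n}/w$. Finally, $2n\,\mathbb EV_{2n}^2=4n^2(2n+1)\le12n^3$. ■

*Lemma 2:* Grow the box $[0,r)^d$ against a Poisson process of intensity $d^2$ in $[0,1]^d$, stopping each upper face when it meets a point. If $J$ faces are still free at $r=1$, then $\mathbb E2^J\le e^2$.

*Proof:* Extend the process to $[0,\infty)^d$. At the hit radii $r_k$ the volumes are $V_k/d^2$, and $V_{k+1}/V_k=(r_{k+1}/r_k)^{d-k}$. Hence

$$r_l^d=\frac{V_l}{d^2}\exp\sum_{k<l}\frac{\xi_k}{d-k}.$$

For $1\le j\le d$, the event $J\ge j$ means $r_l>1$ with $l=d-j+1$. Since $\mathbb EV_l^j=l(l+1)\cdots d\le d^j$, inequality (12) gives

$$\Pr(J\ge j)\le\binom dj d^{-2j}\,\mathbb EV_l^j\le1/j!.$$

Therefore $\mathbb E2^J\le\sum_{j\ge0}2^j/j!=e^2$. ■

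### E. Theorem 4, Section V

*Proof:* Put $d=n-1$, $\eta=d^72^{-d}$, and $M=2^d/d^4$. Let $Y=1$ with probability $\eta$, independently of $X$. For large $n$ we have $R^*=\eta$. It remains to choose the law $\mu$ of $X$.

*Reduction.* Algorithm 1 compares only coordinates and coordinate differences. Call a training set *generic* if none of the finitely many nonzero linear forms involved vanishes on it. Near a generic set, the possible sequences of seeds and stoppers do not change, and each resulting $\tau(x)$ is jointly continuous in $x$ and the training patterns.

For a generic set $T$ containing a positive pattern, let $G(T,\mu)$ be the minimum of $\mu\{\tau>0\}$ over all possible runs. Put $G=0$ otherwise. By the portmanteau theorem, $G$ is jointly lower semicontinuous when measures carry the weak topology. The same theorem shows that

$$\Phi_m(\mu)=\mathbb E\,G(T,\mu)$$

is lower semicontinuous, where $T$ consists of $m$ independent examples. Every selection mechanism satisfies $\mathbb ER_m\ge(1-\eta)\Phi_m(\mu)$.

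We shall find an absolute constant $c'$ for which each open set

$$\mathcal U_k=\{\mu:\Phi_m(\mu)>1-c'/d\text{ for some }m\ge k\}$$

is dense. The measures with continuous features also form a dense $G_\delta$ set. Indeed, they include all measures with densities, and they are defined by the open conditions

$$(\mu\otimes\mu)\{x_i=x_i'\text{ for some }i\}<1/k,\qquad k\ge1.$$

The probability measures on $\mathbb R^n$ form a Polish space, so Baire's theorem will then supply the required $\mu$.

*Construction.* Index the coordinates by $0,1,\dots,d$. For small $\kappa>0$, define a template distribution as follows.

- With probability $1/d$, choose a uniform point in the *hub* $[\frac14,\frac12]\times[-\frac\kappa2,\frac\kappa2]^d$.
- Otherwise choose $s\in\{-1,1\}^d$ uniformly, and then a uniform point in the *site* $(0,s)+[0,\kappa^2]^n$.

Choose $L$ centers such that, for any two of them, the $n$ absolute coordinate differences are nonzero and distinct. Place at each center a copy of the template scaled by a small $\lambda>0$, and let $\mu$ be the equal mixture. With $L$ large and then $\lambda$ small, such measures enter every nonempty weakly open set. They have densities, so training sets are almost surely generic and box boundaries have measure zero.

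Take $m=\lfloor LM\rfloor$. As $L\to\infty$, the examples in one copy, expressed in template coordinates, converge in total variation to a Poisson sample of mean size $M$. It has on average $d^3$ positive patterns, of which $d^2$ lie in the hub. We bound the fraction of this copy that any run can reject. The hub itself has mass $1/d$. Rejection within the sites has three possible sources.

*1) The first dendrite and seeds in other copies.* Let $H'$ be the bounding box of the positive patterns in our copy. Given $N$ such patterns, exchangeability shows that the expected fraction of the copy outside $H'$ is at most $2n/(N+1)$. Its expectation is at most $2n/d^3$, and $H'\subset H$.

Let $z$ belong to another copy. For small $\lambda$, patterns of our copy can set only one particular face of $B(z)$, determined by the largest coordinate difference of the two centers. Faces set by patterns of other copies do not pass through our copy. If $B(z)$ contained a point of $H'$, it would therefore contain the positive pattern of our copy that is nearest to $z$ in that coordinate. This contradicts (G1). Hence the first source rejects nothing in $H'$.

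*2) Seeds in the hub.* With probability tending to one as $\kappa\to0$, the zeroth coordinates of the hub patterns differ pairwise by more than $\kappa$. For a seed in the hub, the positive hub patterns then set only faces in coordinate $0$, and all other positive patterns are farther than $1/2$ away.

If a positive hub pattern lies below the seed in coordinate $0$, the seed's box lies in $\{x_0>1/4\}$ and misses all sites. The remaining negative hub patterns all lie in one another's boxes, so at most one of them becomes a seed. Its box contains no positive pattern.

Boxes have VC dimension $2n$. By the $\varepsilon$-net theorem [2], $O(nd\log d)$ independent points suffice to meet every box of mass greater than $1/d$, with probability at least $1-1/d$. Our copy has at least $d^3/2$ positive patterns except with exponentially small probability. The second source therefore contributes $O(1/d)$, uniformly over runs.

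*3) Seeds in the sites.* The probability that some site contains both a positive and a negative training pattern is at most $Md^3/2^d=1/d$. Exclude this event, and consider a negative pattern in site $s$. Its box meets the hub near radius $1$, before meeting any other positive pattern. Only the $d$ faces moving in the directions $-s_i$ can be stopped there.

In the coordinates $1/2-s_ix_i/\kappa$, this is the process of Lemma 2, with offsets of at most $\kappa$ between the faces. For small $\kappa$, the number $J$ of these faces not stopped by the hub thus satisfies $\mathbb E2^J\le8$. A stopped face excludes all sites with the opposite sign in its coordinate, so the box meets at most $2^J$ sites. The boxes of all negative site patterns together cover an expected fraction at most $8M/2^d=8/d^4$ of the sites.

Adding these bounds gives $\Phi_m(\mu)>1-c'/d$ when $\kappa$ is small, $L$ is large, and $\lambda$ is small. Thus every $\mathcal U_k$ is dense. ■

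### F. Theorem 5, Section VI

*Proof:* Fix $S\ge1$ and an integer $D>S$. In the first part, $o(1)$ refers to $n\to\infty$ and depends only on $S$ and $D$.

*The Poisson model.* Let the positive patterns form a unit-intensity Poisson process. Independently, let negative patterns $z$ with arrival times $\theta\in[0,s]$ have intensity $(2n)^{-1}dz\,d\theta$, where $s\le S\le2n$. For $1\le k\le D$, let $Q_k$ be the centered cube of volume $w_k=n^{4^k}$. Each half-width tends to $1/2$.

Form a tree of depth $D$ whose root is the point $0$ at time $s$. The children of a vertex $v$ at depth $k-1$ are the negative patterns in $v+Q_k$ that are earlier than $v$. Put $\chi_0(v)=1$. Let $\chi_{j+1}(v)=1$ if no child $z$ satisfies both $v\in B(z)$ and $\chi_j(z)=1$, and let it be zero otherwise. We establish two facts.

(i) *With probability $1-o(1)$, whenever $v$ has depth less than $D$, every earlier negative pattern whose box contains $v$ is a child of $v$.*

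By the Mecke formula and Lemma 1, the expected number of exceptions at depth $k-1$ is at most

$$w_1\cdots w_{k-1}\cdot12n^3/w_k\le12/n.$$

(ii) *For $j\le D$,*

$$\Big|\Pr(\chi_j(\text{root})=1)-\frac1{1+s}\Big|\le\frac{S^j}{j!}+o(1).\tag{13}$$

Consider an ideal tree in which each vertex draws its children independently, and each vertex $z$ at depth $k\ge1$ draws its own positive process in $z+Q_k$. By (G3), that process decides whether the parent lies in $B(z)$. The actual tree can be generated from the same draws by discarding points in regions already inspected. The two constructions agree unless a point drawn by one vertex lies in a region inspected by another.

Condition on the numbers of points and their times. The displacement between such a point and the other vertex is a sum of at least two independent uniform steps in the cubes $Q_k$. For a negative point, this uses the fact that its descendants inspect only earlier times. Two independent uniform variables on $[-\frac12,\frac12]$ have their sum in any given unit interval with probability at most $3/4$. Each conflict therefore has probability at most $(3/4+o(1))^n$. The expected number of pairs is polynomial in $n$ for fixed $D$, so the trees agree with probability $1-o(1)$.

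In the ideal tree, the children at depth $k$ whose boxes contain their parent arrive at rate $\mathbb E\operatorname{vol}(B(0)\cap Q_k)/(2n)=1-o(1)$. For a vertex at time $\theta$, the probability that $\chi_j=1$ thus converges uniformly to $g_j(\theta)$, where

$$g_0=1,\qquad g_{j+1}(\theta)=\exp\Big(-\int_0^\theta g_j(u)\,du\Big).$$

The function $1/(1+\theta)$ is a fixed point of this recursion. Induction gives $|g_j(\theta)-1/(1+\theta)|\le\theta^j/j!$, which proves (13).

*Local convergence.* Now fix a large $n$, and let $f$ be the density of $X$. Realize random selection by uniform keys in $[0,1]$. At a point $x$ with $f(x)\pi(x)>0$, center the sample at $x$, magnify it by $(mf(x)\pi(x))^{1/n}$, and multiply the keys by

$$s(x)=2n(1-\pi(x))/\pi(x).$$

For almost every such $x$, Lebesgue's differentiation theorem and Poisson approximation show that the result converges, in total variation on bounded sets, to the Poisson model with time interval $[0,s(x)]$. It remains to exclude the influence of distant seeds.

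*Long boxes.* Call a seed's box *long* if it extends farther than $Lm^{-1/n}$ from the seed. Let $q$ be the expected fraction of training examples that are seeds with long boxes. Applying Theorem 1 to compact subsets of $\{\pi=0\}$, as in (9) and (10), shows that

$$\mathbb E\,\#\{\text{seeds in }\{\pi=0\}\}=o(m).\tag{14}$$

Elsewhere, local convergence and Lemma 1 apply. Hence $\lim_{L\to\infty}\limsup_{m\to\infty}q=0$.

Write $\nu_1(A)=\Pr(X\in A,Y=1)$. A box $B$ grown from a fixed point against the positives among $k$ independent examples satisfies

$$\mathbb E\,\nu_1(B)^2\le4n^2\Big/\binom{k+2}2.\tag{15}$$

To see this, take $k+2$ examples and count pairs of positives that both lie in the box grown without them. By (G2), one member is a stopper for the full sample, and the other is a stopper after the first is deleted. There are at most $4n^2$ such pairs, and exchangeability gives (15).

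Fix $\gamma>0$ and put $W=\{\pi>\gamma\}$. On $W$, the law $\mu$ of $X$ is at most $\nu_1/\gamma$. Negative examples do not affect the boxes. By (15), for the box $B$ of any one negative example, both $m\mu(B\cap W)$ and the number of negative examples in $B\cap W$ have second moments bounded in terms of $n$ and $\gamma$. Here both quantities are taken to be zero if the example is positive. By the Cauchy–Schwarz inequality, the long boxes cover expected mass $O(\sqrt q)$ of $W$ and contain on average $O(m\sqrt q)$ negative examples of $W$.

Fix also $L_0$ and $\Lambda$. The probability that an independent test pattern $X$ has $f(X)\le\Lambda$ and lies within $L_0m^{-1/n}$ of a given point is at most $\Lambda(2L_0)^n/m$. Moreover, for almost every $x\in W$, the probability that a training pattern outside $W$ lies that close to $x$ tends to zero. Let $m\to\infty$, then $L\to\infty$, and finally $\Lambda\to\infty$ and $\gamma\to0$. We obtain the following.

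(iii) *For every $L_0$, the probability that $\pi(X)>0$ and a long box contains either $X$ or a negative training pattern within $L_0m^{-1/n}$ of $X$ tends to zero, as $m\to\infty$ and then $L\to\infty$.*

*Completion.* Call a point *free* at a given time if it lies in $H$ and in no box of an earlier seed. A negative pattern is a seed exactly when it is free at its own time.

Suppose first that $\pi(x)>0$ and $s(x)\le S$. Build the tree about $x$ in the magnified sample. Its vertices lie in a bounded window, which is contained in $H$ with probability tending to one. Fact (iii), with $L_0$ arbitrarily large, disposes of long boxes on average over $x$. Every other box containing a vertex has its seed in a bounded window, where (G3), local convergence, and (i) apply.

Outside these exceptional events, a vertex of depth less than $D$ is free exactly when it lies in the box of no free child. By induction, its indicator of freedom is at most $\chi_j$ for even $j$ and at least $\chi_j$ for odd $j$, as long as $j$ does not exceed the remaining depth. Acceptance of $x$ therefore lies between $\chi_{D-1}(\text{root})$ and $\chi_D(\text{root})$, to which (13) applies.

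If $s(x)>S$, acceptance implies freedom at time $S$. The same argument bounds its probability by $1/(1+S)$ plus the same errors, and $1/(1+s(x))$ is also at most $1/(1+S)$.

On $\{\pi=0\}$, the deletion argument for (11) and estimate (14) give $\mathbb E[a_m(X)\mathbf 1_{\{\pi(X)=0\}}]\to0$.

Since $1/(1+s(x))$ is the fraction appearing in (6), the left side of (6) is at most

$$\frac1{1+S}+\frac{S^{D-1}}{(D-1)!}+o(1),$$

where $o(1)$ tends to zero with $n$ and does not depend on the distribution. Choosing $S$, then $D$, and then $n$ large completes the proof. ■
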